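# The Minimax Regret of Distributed Online Control for Coupled Linear Systems with Strongly Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online control of a network of physically coupled linear systems with adversarial disturbances and strongly convex costs. Each agent has its own measurements and a private cost, and messages are delayed by the communication graph. The agents compete with the best linear controller subject to the same delays. For every stable plant and every connected graph, we prove that the minimax regret is
$$\Theta\big(\log^2T+\Delta\sqrt T\big),$$
where $\Delta$ is the size of the largest impulse-response coefficient that reaches an agent before a message could. Thus polylogarithmic regret is achievable exactly when the information structure is partially nested. The lower bound covers all nonlinear algorithms with shared randomness, including those that signal through the plant. We also give a polynomial-time algorithm with regret $O(\log^3T+\Delta^2T)$, and show that polynomially sublinear regret on all plants is computationally hard.

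## I. Introduction

An online controller acts before it sees the costs and disturbances, and is compared with the best policy in hindsight. For a single controller and a known linear system, the regret is $\tilde O(\sqrt T)$ for convex costs [1] and polylogarithmic for strongly convex costs [2].

Large systems are operated by many agents with limited information. Chang [3] obtains $\tilde O(\sqrt T)$ regret for agents that communicate only with their neighbors. In that model the agents are dynamically decoupled and receive the same disturbance, so only the costs are private. In applications such as the multi-room buildings that motivate [3], disturbances are private too, and one agent's input changes another agent's measurement. This effect may arrive before any message that explains it.

We ask when such a network can learn as fast as a single controller, and how much it loses otherwise.

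The main difficulty concerns averaging. Fast rates are obtained by averaging the trajectories of competing policies. In a coupled network, the average of two implementable trajectories need not be implementable. This does not by itself give a lower bound, because agents can use nonlinear strategies and encode information in their inputs. It also obstructs the upper bound: averaging incurs an error in every round, while sampling a policy gives up the benefit of strong convexity.

Our contributions are as follows.

1. We determine the minimax regret, with no logarithmic gap, for each plant and graph (Theorem 1). The constants are uniform over plants, so the result describes the whole transition from $\log^2T$ to $\sqrt T$.
2. We give a polynomial-time algorithm whose regret is polylogarithmic up to horizons of order $\Delta^{-2}$. We show that no polynomial-time algorithm has polynomially sublinear regret on all plants unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Theorem 2).
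3. For plants with the nonnegative real spectrum assumed in [3], fast rates persist when message delays are almost quadratic in the physical delays (Corollary 3).

## II. Related Literature

**Online Control:** Simchowitz [2] proves polylogarithmic regret against dynamic output-feedback controllers for strongly convex costs. Xu [4] obtains fast rates by averaging counterfactual trajectories, using the regret–variance trade-off of [5]. Lemma 5 adapts this idea to a network that can realize the average only approximately. Spectral control [6] reduces the running time against policies with real closed-loop spectrum. All of these controllers are centralized.

**Distributed Online Control:** Decoupled agents are studied in [3], [7]. For coupled systems, the closest work is by Ye, Chi, Liao and Gupta [8]. They learn an unknown LQR system with Gaussian noise and obtain $\tilde O(\sqrt T)$ regret under partial nestedness. For other information patterns they compare with a particular suboptimal controller. We treat known dynamics and adversarial data, and characterize the regret whether or not nestedness holds.

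**Information Structures:** Witsenhausen [9] showed that nonlinear signaling can beat linear control. Ho and Chu [10] introduced partial nestedness. For delay constraints, the requirement that messages be at least as fast as the plant coincides with quadratic invariance [11], [12], which characterizes convexity of the set of linear closed-loop responses [13]. General decentralized control problems are intractable [14]. These results concern offline design.

**Online and Statistical Learning:** Lee, Bartlett and Williamson [15] showed that two distinct minimizers force slow rates on learners confined to a nonconvex class. Our learner is not confined to any class, and Lemma 9 shows that the delays confine it nonetheless. Our upper bounds use algorithmic chaining [16], nested exponential weights [17], lazy sampling [18], the online Newton step [19], and interleaving for delayed feedback [20].

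## III. Preliminaries and Problem Setup

### A. Notation

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$ | Euclidean or spectral norm |
| $H=(H_k)_{k\ge0}$ | Causal filter, acting by $(Hx)_t=\sum_kH_kx_{t-k}$ |
| $[H_k]_{ij}$ | Block of $H_k$ from agent $j$ to agent $i$ |
| $\Vert H\Vert_a$ | The submultiplicative norm $\sum_ke^{ak}\Vert H_k\Vert$ |
| $\langle x\rangle_t$ | $\max_{s\le t}e^{-\gamma(t-s)}\Vert x_s\Vert$ |
| $c,C$ | Positive constants depending only on $n,d,D,\kappa,\gamma,\alpha$ |

Signals vanish for $t\le0$, and products of filters are convolutions. The parameters in the last row are defined below. Constants may change between occurrences.

### B. Dynamical System and Cost Model

There are $n\ge2$ agents and a known plant, initially at rest:
$$x_{t+1}=\mathbf Ax_t+\mathbf Bu_t+w^x_t,\qquad y_t=\mathbf Cx_t+w^y_t.$$
Agent $i$ measures a nonempty block $y_{i,t}$ of $y_t$ and sets a nonempty block $u_{i,t}$ of $u_t$. Let $z_t=(y_t,u_t)\in\mathbb R^d$. With $G_0=0$ and $G_k=\mathbf C\mathbf A^{k-1}\mathbf B$,
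$$y=w+Gu,$$
where $w$ is the output under zero input. We call $w$ the disturbance. Full state measurement is included: if $\mathbf C=I$ and $w^y=0$, any $w$ arises from $w_t^x=w_{t+1}-\mathbf Aw_t$.

After acting in round $t$, agent $i$ receives a convex cost function $f_{i,t}$. As in [3], it may be evaluated on other agents' variables. The network pays $J=\sum_{t=1}^Tf_t(z_t)$, where $f_t=\sum_if_{i,t}$.

Messages of any size travel over a connected undirected graph with positive integer link delays. Let $d_{ij}$ be the shortest-path delay and $D=\max d_{ij}$. An algorithm chooses $u_{i,t}$ as a measurable function of a shared random seed and
$$\{y_{j,s}:s\le t-d_{ij}\},\qquad\{f_{j,s}:s\le t-\max(1,d_{ij})\}.$$
By the triangle inequality, agent $i$ can recompute $u_{j,s}$ for $s\le t-d_{ij}$. In particular, all agents know $(w_s,f_s)_{s\le t-D}$ in round $t$.

### C. Benchmark and Regret

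Let $\mathcal D$ consist of the filters with $[H_k]_{ij}=0$ whenever $k<d_{ij}$. It is closed under sums and products. The network can run the linear policy $u=Ky$ for any $K\in\mathcal D$. This produces $u^K=Q_Kw$, where $Q_K=K(I-GK)^{-1}$. For $\kappa\ge1$ and $\gamma>0$, define
$$\mathcal S=\{K\in\mathcal D:\|Q_K\|_{2\gamma}\le\kappa\},\qquad \mathrm{Regret}_T=\mathbb EJ-\inf_{K\in\mathcal S}J(u^K).$$
The sequence $(w_t,f_{i,t})$ is fixed before play. The minimax regret $\mathfrak R_T$ is the infimum over algorithms of the worst-case regret, for the given plant and graph.

The restriction to $\mathcal D$ is necessary. A centralized policy can copy a fresh private disturbance into another agent's input, which no distributed algorithm can imitate.

### D. Fast Coupling

**Definition 1.** The fast part $F$ of the plant is given by $[F_k]_{ij}=[G_k]_{ij}\mathbb 1\{k<d_{ij}\}$. The *fast coupling* is
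$$\Delta=\max_{i,j,k}\|[F_k]_{ij}\|.$$

The condition $\Delta=0$ is partial nestedness. It holds for the decoupled plants of [3].

Since $G-F\in\mathcal D$, each agent can compute its own block of
$$\tilde y=y-(G-F)u=w+Fu$$
without delay. Let $\mathcal R=\{R\in\mathcal D:\|R\|_{2\gamma}\le2\kappa\}$. A *schedule* is a sequence $R^1,R^2,\ldots$ in $\mathcal R$. Its trajectory is defined by $u_t=(R^t\tilde y)_t$. The network can run a schedule if all agents know $R^t$ in round $t$. We write $u^R,z^R$ for the trajectory of a constant schedule.

### E. Partition Trees and Nested Weights

Let $\mathcal X$ be a set of filters with $\|\cdot\|_{2\gamma}\le2\kappa$. Lags beyond $m$ contribute at most $2\kappa e^{-\gamma m}$ to $\|\cdot\|_\gamma$. For $r\le1$, rounding the first $O(\log(2/r))$ coefficients therefore partitions $\mathcal X$ into at most $\exp(C\log^2(2/r))$ sets of $\|\cdot\|_\gamma$-diameter at most $r$.

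Intersecting such partitions gives a *partition tree* with root $\mathcal X$. A node $v$ at level $|v|=j$ is a cell of diameter at most $C4^{-j}$, with at most $\exp(C(j+1)^2)$ children. Its parent is denoted by $v^-$.

Given rates $\eta_j=2^j\eta_0$ and a score $\Lambda(v)$ at each node, define from the leaves upward
$$U(v)=-\frac1{\eta_{|v|}}\log\Big(e^{-\eta_{|v|}\Lambda(v)}+\sum_{v'\text{ child of }v}e^{-\eta_{|v|}U(v')}\Big).$$
Descend randomly from the root. At $v$, move to a child $v'$ with probability $e^{\eta_{|v|}(U(v)-U(v'))}$, and stop otherwise. Let $\pi_\Lambda$ be the law of the final node. For a law $\pi$, let $\pi[v]$ be the mass of the subtree rooted at $v$.

The *lazy coupling* of two laws $\pi,\pi'$ first matches their common mass at each node. It then matches as much remaining mass as possible within each subtree, from the leaves upward. The two samples differ with probability $\mathrm{TV}(\pi,\pi')$, and the edge $(v^-,v)$ separates them with probability $|\pi[v]-\pi'[v]|$.

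## IV. Main Theoretical Results

We call the coupling *weak* if $\|F\|_{2\gamma}\le1/(4\kappa)$. Algorithm 1 treats this case. It averages controllers within each cell of a tree and samples which cell to follow. The other case uses a simpler procedure, given in the proof of Theorem 7.

> **Algorithm 1: Hierarchical Averaging and Sampling**
>
> **Require:** constants $\eta,\lambda,\bar\eta$.
>
> **Initialize:** Set $L=\lceil\log_2\max(1,\Delta\sqrt T)\rceil$ and $\eta_j=\bar\eta2^{j-L}$. Build a partition tree of $\mathcal R$ of depth $L$. In each cell $v$, take a $1/T$-net $\mathcal N_v$ with $\log|\mathcal N_v|\le C\log^2T$.
>
> In round $t$, every agent does the following.
>
> 1. **Average.** For each $v$, let $R^{v,t}$ be the mean of the law $p_t^v\propto\exp(-\eta\sum_{s\le t-D}h_s^v)$ on $\mathcal N_v$. Here
> $$h_s^v(R)=f_s(z_s^R)-f_s(z_s^v)-\tfrac\alpha4\|u_s^R-u_s^v\|^2,$$
> and $u^v,z^v$ is the simulated trajectory of the schedule $(R^{v,s})_s$.
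> 2. **Sample.** Let $\xi_s(v)=\langle u^v-u^{v^-}\rangle_s$. Let $P_s(v)$ be the sum of $\eta_{|v'|}\xi_s(v')^2$ over the non-root nodes $v'$ on the path to $v$. Put
> $$g_s(v)=f_s(z^v_s)+\lambda P_s(v),\qquad\pi_t=\pi_{\sum_{s\le t-D}g_s}.$$
> Using the shared seed, draw $a_t\sim\pi_t$, lazily coupled with $a_{t-1}$.
> 3. **Act.** Apply the local block of $u_t=(R^{a_t,t}\tilde y)_t$.

We use the following normalized assumptions.

**Assumption 1.** $\|G\|_{2\gamma}\le\kappa$, and $\|w_t\|\le1$ for all $t$.

**Assumption 2.** Each $f_t$ is $\alpha$-strongly convex, where $0<\alpha\le1$. Its subgradients at $z$ have norm at most $1+\|z\|$.

**Theorem 1.** Under Assumptions 1 and 2, for every plant, every connected graph and all $T\ge C$,
$$c\big(\log^2T+\Delta\sqrt T\big)\le\mathfrak R_T\le C\big(\log^2T+\Delta\sqrt T\big).$$
In particular, regret $o(\sqrt T)$ is achievable if and only if $\Delta=0$.

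The constants do not depend on $\Delta$ or on the dimension of the hidden state. The upper constant is polynomial in $n,d,D,\kappa,1/\gamma,1/\alpha$. Our lower constant is exponentially small in $dD^2$.

The proof has three parts. First, averaging over a cell of diameter $r$ has regret $O(\log^2T+r^2\Delta^2T)$, minus a multiple of the squared distance to the comparator's trajectory. Second, sampling a smaller cell is cheap when this distance is small, and unnecessary when it is large. Third, we construct two local controllers whose inputs differ by a memoryless function of the disturbance. Any algorithm that stays close to the segment between them must stay close to an endpoint. Choosing between the endpoints then costs order $\Delta\sqrt T$.

Algorithm 1 is not efficient. The next theorem describes what efficient algorithms can do.

**Theorem 2.** Under Assumptions 1 and 2:

(a) A deterministic algorithm achieves regret $C(\log^3T+\Delta^2T)$. In each round, each agent computes one subgradient and solves one convex program in $O(\log T)$ variables.

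(b) Fix $\beta>0$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized algorithm running in time $\mathrm{poly}(n,1/\alpha,T)$ has regret $\mathrm{poly}(n,1/\alpha)\,T^{1-\beta}$ on all plants. This holds even for scalar agents on a star, with $\mathbf A=0$, $\kappa=4$ and $\gamma=1/2$. Real inputs are read bit by bit.

Finally, let $p_{ij}=\min\{k:[G_k]_{ij}\ne0\}$ be the physical delay. Partial nestedness requires $d_{ij}\le p_{ij}$. A nonnegative real spectrum allows much slower messages.

**Corollary 3.** Suppose also that $\mathbf A=\mathbf H\mathbf L\mathbf H^{-1}$, where $\mathbf L$ is diagonal with entries in $[0,1]$ and $\|\mathbf{CH}\|\|\mathbf H^{-1}\mathbf B\|\le\kappa$. If
$$d_{ij}\le\max\{p_{ij},\,2(p_{ij}-1)^2/\log T\}\quad\text{for all }i,j,$$
then $\mathfrak R_T=\Theta(\log^2T)$.

## Conclusion

Partial nestedness is exactly the condition for fast rates in distributed online control, and violating it costs order $\Delta\sqrt T$. Our results concern known stable plants and oblivious adversaries. The costs in the $\Delta\sqrt T$ lower bound are nonsmooth and depend on the joint input. We leave open the corresponding characterization for a fixed quadratic cost, and the sharp dependence on $D$ and $\gamma$.

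## References

[1] N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh. Online control with adversarial disturbances. ICML, 2019.

[2] M. Simchowitz. Making non-stochastic control (almost) as easy as stochastic. NeurIPS, 2020.

[3] T.-J. Chang. A spectral filtering approach to regret analysis of distributed online control for linear dynamical systems. arXiv:2608.02375.

[4] Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029.

[5] D. van der Hoeven, N. Zhivotovskiy, N. Cesa-Bianchi. A regret-variance trade-off in online learning. NeurIPS, 2022.

[6] A. Brahmbhatt, G. Buzaglo, S. Druchyna, E. Hazan. A new approach to controlling linear dynamical systems. arXiv:2504.03952.

[7] T.-J. Chang, S. Shahrampour. Regret analysis of distributed online control for LTI systems with adversarial disturbances. arXiv:2310.03206.

[8] L. Ye, M. Chi, R. Liao, V. Gupta. Learning decentralized linear quadratic regulators with $\sqrt T$ regret. arXiv:2210.08886.

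[9] H. Witsenhausen. A counterexample in stochastic optimum control. SIAM J. Control, 1968.

[10] Y.-C. Ho, K.-C. Chu. Team decision theory and information structures in optimal control problems, Part I. IEEE Trans. Automatic Control, 1972.

[11] M. Rotkowitz, S. Lall. A characterization of convex problems in decentralized control. IEEE Trans. Automatic Control, 2006.

[12] M. Rotkowitz, R. Cogill, S. Lall. Convexity of optimal control over networks with delays and arbitrary topology. Int. J. Systems, Control and Communications, 2010.

[13] L. Lessard, S. Lall. Quadratic invariance is necessary and sufficient for convexity. ACC, 2011.

[14] C. Papadimitriou, J. Tsitsiklis. Intractable problems in control theory. SIAM J. Control and Optimization, 1986.

[15] W. S. Lee, P. Bartlett, R. Williamson. The importance of convexity in learning with squared loss. IEEE Trans. Information Theory, 1998.

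[16] N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. COLT, 2017.

[17] M. Martin, P. Mertikopoulos, T. Rahier, H. Zenati. Nested bandits. ICML, 2022.

[18] S. Geulen, B. Vöcking, M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. COLT, 2010.

[19] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.

[20] M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. IEEE Trans. Information Theory, 2002.

[21] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.

[22] T. K. Carne. A transmutation formula for Markov chains. Bull. Sci. Math., 1985.

## V. Supplementary

### A. Upper Bound

Decreasing $\gamma$ weakens Assumption 1 and enlarges $\mathcal S$. For upper bounds we may therefore assume $\gamma\le1/D$, so that $\|F\|_{2\gamma}\le e^2nD\Delta$. We use the elementary bounds
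$$\langle x\rangle_s\le e^{\gamma(t-s)}\langle x\rangle_t\ \ (s\le t),\qquad\|(Hx)_t\|\le\|H\|_\gamma\langle x\rangle_t,\qquad\langle x\rangle_t^2\le\sum_{s\le t}e^{-2\gamma(t-s)}\|x_s\|^2.\tag{1}$$
For two input sequences bounded by $C$, these and Assumption 2 give
$$|f_t(z_t)-f_t(z'_t)|\le C\langle u-u'\rangle_t.\tag{2}$$

**Lemma 4.** Suppose the coupling is weak.

(a) Each $K\in\mathcal S$ has the trajectory of a constant schedule.

(b) Every schedule has $\|\tilde y_t\|\le2$ and $\|u_t\|\le4\kappa$.

(c) If two schedules satisfy $\|R^t-R'^t\|_0\le r$ for all $t$, then $\|u_t-u'_t\|\le4r$.

*Proof.* Put $R=\sum_{m\ge0}K((G-F)K)^m\in\mathcal D$. Each coefficient is a finite sum because $G_0=0$. Under $K$ we have $u=R\tilde y$. We also have $u=Q_Kw$ and $\tilde y=(I+FQ_K)w$. Thus $R=Q_K(I+FQ_K)^{-1}$ and $\|R\|_{2\gamma}\le4\kappa/3$, which proves (a).

Part (b) follows from $\max_t\|\tilde y_t\|\le1+\frac12\max_t\|\tilde y_t\|$. Part (c) follows in the same way from
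$$u_t-u'_t=((R^t-R'^t)\tilde y)_t+(R'^tF(u-u'))_t.\qquad\blacksquare$$

**Lemma 5 (Averaging).** Suppose the coupling is weak and $\eta$ is a sufficiently small constant. If the cell $v$ has diameter at most $r$, then for all $R\in v$,
$$J(u^v)-J(u^R)\le C\log^2T+Cr^2\Delta^2T-\frac\alpha4\sum_t\|u_t^v-u_t^R\|^2.$$

*Proof.* Drop the superscript $v$. The claim is an upper bound on $-\sum_th_t(R)$. By Lemma 4(c) it suffices to consider $R\in\mathcal N_v$. Define
$$\delta^R=u^R-u,\quad\rho_t(R)=\langle\delta^R\rangle_t,\quad V_t=\mathbb E_{p_t}\rho_t^2,\quad V=\sum_tV_t,\quad b_t=\mathbb E_{p_t}\delta^R_t.$$
By (1) and (2), $|h_s|\le C\rho_t\le C$ for $t-D\le s\le t$.

If $p'\propto p\,e^g$ and $|g|\le1$, then $|p'-p|\le e^2p\,(|g|+\mathbb E_p|g|)$. Hence
$$\sum_R|p'(R)-p_t(R)|\,\rho_t(R)\le C\eta V_t\qquad\text{for }p'\in\{p_{t-1},p_{t+D}\}.\tag{3}$$

Let $Z_t=\sum_R\exp(-\eta\sum_{s\le t}h_s(R))$. Jensen's inequality gives $\eta\,\mathbb E_{p_{t+D}}h_t\le\log(Z_{t-1}/Z_t)$. Summing and using (3),
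$$\sum_t\mathbb E_{p_t}h_t\le\sum_th_t(R)+\frac{C\log^2T}\eta+C\eta V.\tag{4}$$

On the other hand, strong convexity at $z_t$ gives
$$\mathbb E_{p_t}h_t\ge\frac\alpha4\mathbb E_{p_t}\|\delta^R_t\|^2-C\|b_t\|-C\|\mathbb E_{p_t}(G\delta^R)_t\|.\tag{5}$$
For small $\eta$ we have $p_t\le e^{\gamma(t-s)}p_s$ whenever $s\le t$. So (1) implies $V\le C\sum_t\mathbb E_{p_t}\|\delta_t^R\|^2$.

It remains to bound the last two terms of (5). By (1) and (3),
$$\|\mathbb E_{p_t}\delta^R_{t-k}-b_{t-k}\|\le C\eta e^{\gamma k}\sum_{s=t-k+1}^tV_s.$$
Since $ke^{\gamma k}\le e^{2\gamma k}/\gamma$, every filter $H$ satisfies
$$\sum_t\|\mathbb E_{p_t}(H\delta^R)_t\|\le\|H\|_0\sum_t\|b_t\|+C\eta\|H\|_{2\gamma}V.\tag{6}$$

We have $u_t^R=(R(w+Fu^R))_t$ and $u_t=\mathbb E_{p_t}(R(w+Fu))_t$. Therefore
$$b_t=\mathbb E_{p_t}(RF\delta^R)_t.$$
Fix $R^\circ\in v$ and write $R=(R-R^\circ)+R^\circ$. The first part contributes at most $Cr\Delta\sqrt{V_t}$. For the second, apply (6) with $H=R^\circ F$, for which $\|H\|_{2\gamma}\le1/2$. Rearranging gives
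$$\sum_t\|b_t\|\le Cr\Delta\sqrt{TV}+C\eta V.$$

Now apply (6) with $H=G$, and combine with (4) and (5):
$$-\sum_th_t(R)\le\frac{C\log^2T}\eta+Cr\Delta\sqrt{TV}-(c-C\eta)V.$$
Take $\eta$ small and maximize over $V\ge0$. ∎

**Lemma 6 (Sampling).** On a partition tree, the following hold.

(a) For any scores $g_t$, with $\Lambda_t=\sum_{s\le t}g_s$,
$$\sum_{t\le T}\mathbb E_{\pi_{\Lambda_t}}g_t\le\min_v\Lambda_T(v)+C/\eta_0.$$

(b) Suppose $0\le\xi(v)\le C4^{-|v|}$ and $|g(v)-g(v^-)|\le C\xi(v)$ at every non-root node. Let $\pi=\pi_\Lambda$ and $\pi'=\pi_{\Lambda+g}$. Then $|\log(\pi'(a)/\pi(a))|\le C\eta_0$ for all $a$. If $\eta_0\le c$, then also
$$\sum_v\xi(v)\,|\pi'[v]-\pi[v]|\le C\sum_v\eta_{|v|}\xi(v)^2\,\pi[v].\tag{7}$$

*Proof.* (a) The value of $U$ at the root is a concave function $\Psi(\Lambda)$ with gradient $\pi_\Lambda$. Thus $\mathbb E_{\pi_{\Lambda_t}}g_t\le\Psi(\Lambda_t)-\Psi(\Lambda_{t-1})$. Sum over $t$, and use $\Psi(\Lambda)\le\min\Lambda$ and
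$$\Psi(0)\ge-\sum_jC(j+1)^2/\eta_j\ge-C/\eta_0.$$

(b) For $s\in[0,1]$, let $a$ be the final node of the descent for $\pi^s=\pi_{\Lambda+sg}$. Let $\mathcal G_j$ be generated by its first $j$ decisions, and put $m_j=\mathbb E[g(a)\mid\mathcal G_j]$. Differentiating the transition probabilities gives
$$\frac d{ds}\log\pi^s(a)=-\sum_{j\le|a|}\eta_j(m_{j+1}-m_j).$$
For $v$ on the path to $a$, the derivative of $\log\pi^s[v]$ is the same sum restricted to $j<|v|$.

Let $\xi_i$ be the value of $\xi$ at the level-$i$ node of the path, with $\xi_i=0$ for $i>|a|$. Put $S_j=\sum_{i>j}\xi_i\le C4^{-j}$. Comparing $g(a)$ with $g$ at the level-$j$ node gives
$$|m_{j+1}-m_j|\le C\big(\mathbb E[S_j\mid\mathcal G_{j+1}]+\mathbb E[S_j\mid\mathcal G_j]\big).$$
The ratio bound follows, since $\sum_j\eta_j4^{-j}\le2\eta_0$. Moreover,
$$\sum_v\xi(v)\Big|\frac d{ds}\pi^s[v]\Big|\le\mathbb E\sum_j\eta_jS_j|m_{j+1}-m_j|\le C\,\mathbb E\sum_j\eta_jS_j^2\le C\,\mathbb E\sum_i\eta_i\xi_i^2.$$
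The last step is Young's convolution inequality for $\sqrt{\eta_j}S_j=\sum_{i>j}2^{-(i-j)/2}\sqrt{\eta_i}\,\xi_i$. Integrate over $s$, using $\pi^s\le2\pi$ for small $\eta_0$. ∎

**Theorem 7.** $\mathfrak R_T\le C(\log^2T+\Delta\sqrt T)$.

*Proof.* **Weak coupling.** Run Algorithm 1. We will choose $\lambda$ large and then $\bar\eta\le1/\lambda$ small. The simulated trajectories and the laws $\pi_t$ do not depend on the seed.

The schedules of $v$ and $v^-$ lie in the convex hull of the cell $v^-$. So Lemma 4 gives $\xi_t(v)\le C4^{-|v|}$. By (1) and (2),
$$|g_s(v)-g_s(v^-)|\le C\xi_t(v)\qquad(t-D\le s\le t).$$
This constant does not depend on $\lambda$, because $\lambda\bar\eta\le1$. Thus (7) applies with $\xi=\xi_t$, $\pi=\pi_t$ and $\pi'\in\{\pi_{t-1},\pi_{t+D}\}$. Its right side is $C\mathbb E_{\pi_t}P_t$.

Let $\varepsilon_t=\langle u-u^{a_t}\rangle_t$, where $u$ is the actual input. We have
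$$u_t-u_t^{a_t}=\big(R^{a_t,t}F(u-u^{a_t})\big)_t.$$
This filter is strictly causal and has $\|\cdot\|_\gamma\le1/2$. Hence the maximum defining $\varepsilon_t$ is attained before round $t$, and
$$\varepsilon_1=0,\qquad\varepsilon_t\le e^{-\gamma}\varepsilon_{t-1}+\langle u^{a_t}-u^{a_{t-1}}\rangle_t.$$
The last term is at most the sum of $\xi_t$ over the edges separating $a_t$ and $a_{t-1}$. The lazy coupling and (7) give $\sum_t\mathbb E\varepsilon_t\le C\sum_t\mathbb E_{\pi_t}P_t$. Summation by parts on the tree and (7) also give $|\mathbb E_{\pi_t}g_t-\mathbb E_{\pi_{t+D}}g_t|\le C\mathbb E_{\pi_t}P_t$. By (2),
$$\mathbb EJ\le\sum_t\mathbb E_{\pi_{t+D}}g_t+(C-\lambda)\sum_t\mathbb E_{\pi_t}P_t.$$
Fix $\lambda$ to make the last term nonpositive. By Lemma 6(a), every node $v$ satisfies
$$\mathbb EJ\le J(u^v)+\lambda\sum_tP_t(v)+C/\eta_0.\tag{8}$$

Fix $R\in\mathcal R$. Let $v_0,\ldots,v_L$ be the cells containing it, and put $\Xi_j=\sum_t\|u^{v_j}_t-u_t^R\|^2$. By (1), $\sum_t\xi_t(v_j)^2\le C(\Xi_j+\Xi_{j-1})$. Lemma 5 and (8) now give, for every $l\le L$,
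$$\mathbb EJ-J(u^R)\le C\log^2T+\frac C{\eta_0}+B_l-\frac\alpha4\Xi_l+C\sum_{j\le l}\eta_j\Xi_j,\qquad B_j=C16^{-j}\Delta^2T.$$
Choose $\bar\eta$ so that $C\eta_l\le\alpha/8$. Let $l$ be the first level with $\Xi_l\ge8B_l/\alpha$, or $l=L$ if there is none. The terms of index $l$ then sum to at most $B_L\le C$. The terms with $j<l$ sum to at most $C\eta_0\Delta^2T$. Since $1/\eta_0$ has order $\max(1,\Delta\sqrt T)$, Lemma 4(a) completes this case.

**Coupling that is not weak.** Now $\Delta\ge c$, so regret $C\sqrt T$ suffices. Take a partition tree of $\{Q_K:K\in\mathcal S\}$ of depth $\lceil\log_4T\rceil$, and choose a controller $K^v$ from each cell. Sample $a_t$ as in Algorithm 1, with $g_t(v)=f_t(z_t^{K^v})$ and $\eta_0=T^{-1/2}$.

Lemma 6(b), with $\xi(v)=4^{-|v|}$, gives $\mathrm{TV}(\pi_{t-1},\pi_t)\le C/\sqrt T$. Thus $a_t$ changes at most $C\sqrt T$ times in expectation. Each $g_t$ has oscillation at most $C$, and the leaves approximate every $Q_K$ within $C/T$. So Lemma 6(a) gives
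$$\sum_t\mathbb Eg_t(a_t)\le\inf_{K\in\mathcal S}J(u^K)+C\sqrt T.$$

If $t=1$ or $a_t\ne a_{t-1}$, all agents play zero for $D$ rounds. By round $t_0=t+D$ they all know every earlier input. From then on they subtract the effect of those inputs from their measurements, and run $K^{a_t}$ from rest. A new change restarts this procedure.

Until that happens, $u_s=(Q_{K^{a_t}}(w\mathbb 1_{\ge t_0}))_s$. All inputs are therefore bounded by $\kappa$, and $\langle u-u^{K^{a_t}}\rangle_s\le Ce^{-\gamma(s-t)}$. By (2), each change costs at most $C$. ∎

### B. Lower Bounds

Suppose $\Delta>0$. Relabel the agents so that $\Delta=\|[G_{k_0}]_{21}\|$ with $1\le k_0<d_{21}$. For $i=1,2$, choose a unit output vector $\mathbf a_i$ and a unit input vector $\mathbf b_i$ in agent $i$'s blocks, with $|\mathbf a_2^\top G_{k_0}\mathbf b_1|=\Delta$. Define scalar filters $H_{ij}=\mathbf a_i^\top G\mathbf b_j$ and constants
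$$\epsilon=\frac1{32\kappa},\qquad p_*=2^{-(d+1)D},\qquad\rho=\frac{p_*}{8D}.$$

**Lemma 8 (Two local controllers).** There is a scalar filter $q$ with
$$q(1+qH_{12}H_{21})=\epsilon^2,\qquad\|q\|_{2\gamma}\le2\epsilon^2,\tag{9}$$
and there are $K^\pm\in\mathcal S$ with
$$Q_{K^\pm}=\bar Q\pm\epsilon(\mathbf b_1\mathbf a_1^\top+\mathbf b_2\mathbf a_2^\top),\qquad\bar Q=q(H_{12}\mathbf b_1\mathbf a_2^\top+H_{21}\mathbf b_2\mathbf a_1^\top).$$
Moreover, with $\mu_l=(qH_{21})_l/\epsilon$, some $1\le k<d_{21}$ satisfies
$$|\mu_k|\ge c\Delta,\qquad|\mu_l|\le\rho^{k-l}|\mu_k|\quad(l<k).\tag{10}$$

*Proof.* The map $q\mapsto\epsilon^2-q^2H_{12}H_{21}$ is a contraction of the ball of radius $2\epsilon^2$. This gives (9). The matrices
$$N^\pm=\begin{pmatrix}\pm\epsilon&qH_{12}\\qH_{21}&\pm\epsilon\end{pmatrix}$$
have determinant $q$. Hence $(N^\pm)^{-1}+(H_{ij})$ is diagonal, with entries $H_{ii}\pm\epsilon/q$. These entries have nonzero constant terms, so they have causal inverses. The block-diagonal controllers
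$$K^\pm=\sum_{i=1}^2(H_{ii}\pm\epsilon/q)^{-1}\mathbf b_i\mathbf a_i^\top$$
have the stated responses. Their response norms are at most $\epsilon+4\epsilon^2\kappa\le\kappa$.

By (9), $\epsilon H_{21}=(1+qH_{12}H_{21})(qH_{21}/\epsilon)$. Therefore $\max_{l\le k_0}|\mu_l|\ge\epsilon\Delta/2$. Choose $k\le k_0$ to maximize $\rho^k|\mu_k|$. ∎

Negating both $\mathbf a_2$ and $\mathbf b_2$ if needed, we may assume $\mu:=\mu_k>0$. Note that $\mu\le1$.

**The random instance.** Extend $\mathbf a_1,\mathbf a_2$ to an orthonormal basis that respects the agents' blocks. Let $W>0$ be small. All coordinates of all $w_t/W$ in this basis are independent. The coordinate $s_t$ along $\mathbf a_1$ is a uniform sign. The others, including $\nu_t$ along $\mathbf a_2$, are uniform on $[-1,1]$. Set
$$\bar u=\bar Qw,\qquad\bar z=(w+G\bar u,\bar u),\qquad\zeta_t=s_t\mathbf b_1+\nu_t\mathbf b_2.$$
The two controllers play $u_t^\pm=\bar u_t\pm\epsilon W\zeta_t$. With independent uniform signs $\omega_t$, give agent 1 the cost
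$$f_t(z)=\tfrac12\operatorname{dist}(u,[u_t^-,u_t^+])+\tfrac\alpha2\|z-\bar z_t\|^2+\tfrac14\omega_t\mathbf b_1^\top u.\tag{11}$$
All other costs are zero. Both assumptions hold when $W\le c$.

Fix any algorithm. We may assume $\mathbb E\|u_t\|^2<\infty$, since otherwise its expected cost is infinite. Write
$$\hat u_t=\frac{u_t-\bar u_t}{\epsilon W}=\chi_t\mathbf b_1+r_t\mathbf b_2+o_t,\qquad o_t\perp\mathbf b_1,\mathbf b_2.$$
Let $\ell_t=\operatorname{dist}(\hat u_t,[-\zeta_t,\zeta_t])$, and let $\theta_t$ be the projection of $s_t\chi_t$ onto $[-1,1]$. Comparison with the nearest point of the segment gives
$$|\chi_t-\theta_ts_t|\le\ell_t,\qquad|r_t-\theta_t\nu_t|\le2\ell_t,\qquad\|o_t\|\le\ell_t.\tag{12}$$

Given the seed and $\omega$, the variable $\theta_t$ depends only on $w_{<t}$ and $w_{1,t}$. Let $\bar\theta_t$ be its average over the two values of $s_t$, and let $\sigma_t\in\{\pm1\}$ be the sign of $\bar\theta_t$ (with sign $1$ at zero). Thus $\sigma_t$ depends on neither $s_t$ nor $\nu_t$. Put
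$$X_t=|\theta_t-\sigma_t|=1-\sigma_t\theta_t,\qquad\text{so that}\qquad\mathbb EX_t=\mathbb E(1-|\bar\theta_t|).$$

**Lemma 9 (Mixing is costly).** Every algorithm satisfies
$$\sum_t\mathbb EX_t\le C+\frac C\mu\sum_t\mathbb E\ell_t.$$

*Proof.* Condition on the seed and $\omega$. Fix a round at most $T-k$, and relabel it as round $0$.

*Step 1: an indistinguishable history.* Let
$$\mathcal P=\{(i,t):0\le t\le k-d_{2i}\}.$$
These are the measurements from round $0$ onward that reach agent 2 by round $k$. Since $k<d_{21}$, every $(i,t)\in\mathcal P$ has $t<d_{i1}$. In particular, $i\ne1$.

Construct a twin history, marked by primes. First flip $s_0$. Then, for $t=1,\ldots,k$, set
$$w'_{i,t}=w_{i,t}+(G(u-u'))_{i,t}\qquad\text{for }(i,t)\in\mathcal P.$$
Leave all other disturbances unchanged, and define the twin's costs by (11). Stop if a coordinate leaves $[-W,W]$.

The measurements in $\mathcal P$ agree in the two histories. So do the inputs in $\mathcal P$, because they depend only on measurements in $\mathcal P$ and on data from before round $0$.

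The twin map is a sign flip followed by translations, each determined by earlier rounds. It is injective and preserves the product of counting and Lebesgue measures. Since $w$ is uniform on its support, every nonnegative function $\psi$ of the history through round $t$ satisfies
$$\mathbb E[\psi';\ \text{no stop through round }t]\le\mathbb E\psi.\tag{13}$$

*Step 2: two identities.* Write $\partial\psi=(\psi-\psi')/2$. Suppose $s_0=1$ and there is no stop. Through round $k$ we have $\mathbf b_2^\top\partial u=0$ and $\mathbf a_2^\top\partial y=0$. Since $\mathbf b_2^\top\bar u=WqH_{21}s$, the first equation gives
$$\partial r_k=-\mu.\tag{14}$$
Since $\mathbf b_1^\top u=WqH_{12}\nu+\epsilon W\chi$, the second gives
$$(1+qH_{12}H_{21})\,\partial\nu=-\epsilon H_{21}\,\partial\chi-\epsilon\,\mathbf a_2^\top G\,\partial o.$$
Multiplying by $q/\epsilon^2$ and using (9),
$$\partial\nu_k=-\sum_{t=0}^{k-1}\mu_{k-t}\,\partial\chi_t-\epsilon^{-1}(q\,\mathbf a_2^\top G\,\partial o)_k.\tag{15}$$

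*Step 3: an event of constant probability.* Let $\mathcal E$ be the event that:

1. $s_0=1$.
2. All coordinates of $w_{i,t}$ lie in $[-W/2,W/2]$, for $(i,t)\in\mathcal P$ with $t\ge1$.
3. $\sigma_0\mu_{k-t}(\partial\sigma_t)s_t\le0$ for $1\le t<k$.
4. $(\partial\theta_k)\nu_k\ge0$.

Conditions 3 and 4 count as satisfied if the construction stopped in an earlier round. The variable $\partial\sigma_t$ is determined by $w_{<t}$ and the coordinates of $w_{1,t}$ other than $s_t$. The variable $\partial\theta_k$ is determined by $w_{<k}$ and $w_{1,k}$. Revealing coordinates in order therefore gives $\mathbb P(\mathcal E\mid\bar\theta_0)\ge p_*$.

If $\ell_t\le1$, then $\|u_t\|\le3\epsilon W$, and the same holds for the twin. So while all preceding $\ell_t,\ell'_t$ with $t\ge0$ are at most $1$, each translation has norm at most $6\kappa\epsilon W\le W/2$. By condition 2, Markov's inequality and (13),
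$$\mathbb P(\mathcal E\text{ and a stop})\le2\sum_{t=0}^k\mathbb E\ell_t.\tag{16}$$

*Step 4: the estimate.* Work on $\mathcal E$ with no stop, and put $Z=\sum_{t=0}^k(\ell_t+\ell_t')$. By (12) and (14),
$$|\mu+\theta'_k\,\partial\nu_k+(\partial\theta_k)\nu_k|\le Z.$$
Condition 4 yields $\mu\le|\partial\nu_k|+Z$. Also, by (12),
$$|\partial\chi_0-\bar\theta_0|\le Z,\qquad|\partial\chi_t-(\partial\sigma_t)s_t|\le X_t+X'_t+Z\quad(1\le t<k).$$
Substituting into (15) and using (10),
$$\mu\le\Big|\mu\bar\theta_0+\sum_{t=1}^{k-1}\mu_{k-t}(\partial\sigma_t)s_t\Big|+\rho\mu\sum_{t=1}^{k-1}(X_t+X_t')+CZ.$$
The sum inside the absolute value has magnitude at most $\mu/2$. By condition 3, its product with $\bar\theta_0$ is nonpositive. So the absolute value is at most $\mu\max(|\bar\theta_0|,1/2)$. It follows that
$$\tfrac12(1-|\bar\theta_0|)\le\rho\sum_{t=1}^{k-1}(X_t+X'_t)+CZ/\mu.$$

Take expectations, using (13) and (16):
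$$\frac{p_*}2\mathbb EX_0\le2\rho\sum_{t=1}^{k-1}\mathbb EX_t+\frac C\mu\sum_{t=0}^k\mathbb E\ell_t.$$
Sum over all choices of round $0$. Since $2\rho D=p_*/4$, the first term on the right can be absorbed on the left. The last $k$ rounds contribute at most $2D$ to $\sum_tX_t$. ∎

**Theorem 10.** $\mathfrak R_T\ge c\Delta\sqrt T$.

*Proof.* Let $\Phi(u)=\sum_{t\le T}(\|(Gu)_t\|^2+\|u_t\|^2)$. The terms containing $\omega_t$ in (11) have mean zero. Hence
$$\mathbb EJ-\mathbb EJ(u^\pm)=\frac{\epsilon W}2\sum_t\mathbb E\ell_t+\frac{\alpha\epsilon^2W^2}2\big(\mathbb E\Phi(\hat u)-\mathbb E\Phi(\zeta)\big).$$

The sequences $(\sigma_t\zeta_t)$ and $(\zeta_t)$ are martingale differences with the same covariances. Thus $\mathbb E\Phi(\sigma\zeta)=\mathbb E\Phi(\zeta)$. Each time block of $\nabla\Phi(\sigma\zeta)$ has norm at most $C$, and (12) gives $\|\hat u_t-\sigma_t\zeta_t\|\le4\ell_t+2X_t$. By convexity of $\Phi$ and Lemma 9,
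$$\mathbb EJ-\mathbb EJ(u^\pm)\ge\Big(\frac{\epsilon W}2-\frac{CW^2}\mu\Big)\sum_t\mathbb E\ell_t-CW^2.$$
Choose $W$ to be a sufficiently small constant multiple of $\mu$. The right side is then at least $-CW^2$.

Finally, $J(u^+)-J(u^-)=\frac12\epsilon W\sum_t\omega_ts_t$, and a sum of $T$ independent signs has expected absolute value at least $\sqrt{T/3}$. Therefore
$$\mathbb EJ-\mathbb E\min_\pm J(u^\pm)\ge\frac{\epsilon W}4\sqrt{T/3}-CW^2\ge c\mu\sqrt T\ge c\Delta\sqrt T.$$
The instance is drawn independently of the seed, so some fixed realization has at least this regret. ∎

**Lemma 11.** For every plant and $T\ge C$, we have $\mathfrak R_T\ge c\log^2T$.

*Proof.* Take unit vectors $\mathbf a,\mathbf b$ in agent 1's output and input blocks. Let $w_t=s_t\mathbf a/8$ with independent uniform signs $s_t$, and let $m=\lfloor\log T/(16\gamma)\rfloor$. We use the density $h^{-1}\cos^2(\pi x/2h)$ on $[-h,h]$, whose Fisher information is $\pi^2/h^2$.

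Draw the coefficients of a scalar filter $\vartheta=(\vartheta_0,\ldots,\vartheta_{m-1})$ independently from this density, with $h=T^{-1/4}$. The local controller $\vartheta(1+\vartheta\,\mathbf a^\top G\mathbf b)^{-1}\mathbf b\mathbf a^\top$ has response $\vartheta\,\mathbf b\mathbf a^\top$. For large $T$, this response has norm at most $mT^{-1/8}\le1/\kappa$. So the controller belongs to $\mathcal S$, and its trajectory satisfies $\|z_t^\vartheta\|\le1/2$.

Use the costs $f_t(z)=\frac\alpha2\|z-z_t^\vartheta-N_t\|^2$. The coordinates of the $N_t$ are independent, with the same density and $h=1/(2\sqrt d)$. Assumption 2 holds. With $\phi_t=(s_t,\ldots,s_{t-m+1})$, the expected regret is at least
$$\frac\alpha2\sum_t\mathbb E\|z_t-z_t^\vartheta\|^2\ge\frac\alpha{128}\sum_t\mathbb E(8\mathbf b^\top u_t-\phi_t^\top\vartheta)^2.$$

We apply the van Trees inequality [21] in the following form. If $\vartheta$ and the data have a compactly supported $C^1$ joint density $p$, then every estimator $\psi$ and vector $\phi$ satisfy
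$$\mathbb E(\psi-\phi^\top\vartheta)^2\ge\frac{\|\phi\|^4}{\mathbb E(\phi^\top\nabla_\vartheta\log p)^2}.$$
Condition on $s$ and the seed. Take $\phi=\phi_t$ and the data $(z_r^\vartheta+N_r)_{r<t}$. The denominator is at most
$$C\sqrt T\,m+C\sum_{r<t}(\phi_r^\top\phi_t)^2.$$
For $r<t$, the products in $\phi_r^\top\phi_t$ are orthogonal, so $\mathbb E(\phi_r^\top\phi_t)^2\le m$. By Jensen's inequality, each round $t\ge\sqrt T$ contributes at least $cm/t$. Summing proves the claim. ∎

### C. Proofs of the Main Results

**Proof of Theorem 1.** Combine Theorem 7, Theorem 10 and Lemma 11. ∎

**Proof of Theorem 2(a).** If the coupling is not weak, playing zero has regret $CT\le C\Delta^2T$.

Otherwise let $m=\lceil\gamma^{-1}\log T\rceil$, and let $\mathcal K$ consist of the filters in $\mathcal R$ that vanish beyond lag $m$. By Lemma 4, it suffices to compete with each $M\in\mathcal K$. Regard these filters as Euclidean vectors. Define $Y_tM=(M\tilde y)_t$ along the actual trajectory, so that $\|Y_t\|^2\le4(m+1)$.

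Let $(g_t^y,g_t^u)$ be the sum of the agents' subgradients at $z_t$, taken to be zero after round $T$. Put
$$\psi_t=g_t^u+\sum_{k=1}^mG_k^\top g^y_{t+k}.$$
All agents know $\psi_t$ by round $t+\tau$, where $\tau=m+2D$. Start with $M^1=\cdots=M^\tau=0$ and $\Sigma_t=I$ for $t\le0$. Play $u_t=Y_tM^t$, and update
$$\Sigma_t=\Sigma_{t-\tau}+\tfrac\alpha5Y_t^\top Y_t,\qquad M^{t+\tau}=\arg\min_{M'\in\mathcal K}\ \psi_t^\top Y_tM'+\tfrac12\|M'-M^t\|_{\Sigma_t}^2.$$

Fix $M\in\mathcal K$, and put $\delta=u-u^M$ and $e_t=Y_t(M^t-M)$. Then $e=\delta-MF\delta$. In the Euclidean norm over all rounds, $\|e\|\le\frac32\|\delta\|$ and $\|e-\delta\|\le C\Delta\|\delta\|$. Strong convexity and an exchange of sums give
$$J(u)-J(u^M)\le\sum_t\psi_t^\top\delta_t-\frac\alpha2\|\delta\|^2+C\le\sum_t\Big(\psi_t^\top e_t-\frac\alpha{10}\|e_t\|^2\Big)+C\Delta^2T+C.$$
By the optimality condition for the update, the $t$-th summand on the right is at most
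$$\tfrac12\|M^t-M\|^2_{\Sigma_{t-\tau}}-\tfrac12\|M^{t+\tau}-M\|^2_{\Sigma_t}+\tfrac12\|Y_t^\top\psi_t\|^2_{\Sigma_t^{-1}}.$$
The last term is at most $C\operatorname{tr}(\Sigma_t^{-1}Y_t^\top Y_t)\le C\log(\det\Sigma_t/\det\Sigma_{t-\tau})$. Telescoping in each residue class modulo $\tau$ gives $C\tau m\log T\le C\log^3T$. ∎

**Proof of Theorem 2(b).** Take a MAX-CUT instance with $N$ edges and optimum $\mathrm{OPT}$. Here $c,C$ are absolute constants, and $\mu=c/N$. Create one agent per vertex and one per edge, all joined to a passive hub by unit-delay links. The only physical coupling is
$$y_{e,t+1}=w_{e,t+1}+\tfrac\mu2(u_{a,t}-u_{b,t})\qquad\text{for each edge }e=ab.$$

Use independent epochs of two rounds. All disturbances and costs not listed here are zero.

- In the first round, all vertices receive a common uniform sign $s$. Vertex $a$ pays $(|u_a|-1)_+$. Call the total $\Pi$.
- In the second round, each edge receives an independent $\nu$, uniform on $[-1,1]$. For input $v$ it pays $\mu v^2-s\Omega(\nu)v+(|v|-2)_+$, where $\Omega(x)=(1-x^2)_+$.

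A cut $(\theta_a)$ with $\theta_a=\pm1$ defines static local gains: $\theta_a$ at vertex $a$, and $\theta_e=(\theta_a-\theta_b)/2$ at edge $e$. Edge $e$ then has expected cost $-\mu\theta_e^2/3+\mu^3\theta_e^4$. So some benchmark controller has expected cost at most $-\mu\,\mathrm{OPT}/3+\mu^3N$ per epoch.

For any algorithm, define the epoch's *score* by clipping each $v$ to $[-2,2]$ and replacing $\Pi$ by $\min(\Pi,5N)$ in the cost. The score is at most the cost, and has magnitude $O(N)$.

Condition on the past and the seed. Edge $e=ab$ then applies a function $v$, clipped to $[-2,2]$, to $y=\nu+\mu h_s$, where $h_s=(u_a(s)-u_b(s))/2$. Its expected score is
$$\frac14\sum_{s=\pm1}\int\Big(\mu v(y)^2\,\mathbb 1\{|y-\mu h_s|\le1\}-s\,\Omega(y-\mu h_s)v(y)\Big)dy.\tag{17}$$
For each $s$, clipping the vertex inputs to $[-1,1]$ changes the total expected edge score by at most $\min(C\mu N\Pi,5N)$. This is at most the penalty removed. For a lower bound we may therefore assume $|u_a(s)|\le1$.

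Put $\theta_a=(u_a(1)-u_a(-1))/2$ and $\theta_e=(\theta_a-\theta_b)/2$. For $|h|\le1$, we have $\Omega(y-\mu h)=\Omega(y)+2\mu hy\mathbb 1\{|y|\le1\}$ up to an $L^1$ error $O(\mu^2)$. Hence (17) equals
$$\frac\mu2\int_{-1}^1(v^2-2\theta_eyv)\,dy+O(\mu^2)\ge-\frac{\mu\theta_e^2}3-C\mu^2.$$
By convexity on the cube, $\sum_e\theta_e^2\le\mathrm{OPT}$. So every algorithm has expected score at least $-\mu\,\mathrm{OPT}/3-C\mu^2N$.

Now add $\mu^2\|z\|^2/n$ to each round's cost. This raises the benchmark's cost by $O(\mu^2)$ and keeps the score below the cost. Rescaling signals and costs by polynomial factors enforces both assumptions, with $\kappa=4$, $\gamma=1/2$ and $1/\alpha=\mathrm{poly}(n)$.

For small $c$ and polynomially large $T$, the assumed algorithm thus has expected average score within $\mu/10$ of $-\mu\,\mathrm{OPT}/3$. We can simulate it in polynomial time, drawing bits of each $\nu$ on demand. Scores are bounded, so polynomially many runs determine $\mathrm{OPT}$ with high probability. ∎

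**Proof of Corollary 3.** We use Carne's Chebyshev expansion [22]. Let $Z$ be a $\mathrm{Binomial}(2N,1/2)$ variable minus $N$, and let $\mathsf T_r$ be the Chebyshev polynomial of degree $r$. For $x\in[0,1]$,
$$x^N=\mathbb E\,\mathsf T_{|Z|}(2x-1).$$
Take $p_{ij}\le k<d_{ij}$ and $N=k-1$, and apply the identity to $\mathbf A$. Polynomials of degree below $p_{ij}-1$ contribute nothing to $[G_k]_{ij}$. Each remaining term has norm at most $\kappa$. By Hoeffding's inequality,
$$\|[G_k]_{ij}\|\le\kappa\,\mathbb P(|Z|\ge p_{ij}-1)\le2\kappa e^{-(p_{ij}-1)^2/d_{ij}}\le2\kappa/\sqrt T.$$
Thus $\Delta\sqrt T\le2\kappa$, and Theorem 1 gives the claim. ∎
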